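\documentclass[11pt,authoryear,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\wta}{\textsc{wta}}
\newcommand{\opt}{\textsc{opt}}
\newcommand{\alg}{\textsc{alg}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Competitive Ratio for Dynamic Batching\\ of Online Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A server that handles requests in batches must weigh the savings from a larger batch against the delay of collecting it. Bhimaraju, Etesami, and Varshney studied this problem when requests are served in order of arrival and the cost of a batch is monotone and subadditive. Their online algorithm empties the queue when the accumulated waiting time reaches $\alpha$ times the cost of doing so. They proved that it has competitive ratio at most $(1+1/\alpha)\max\{1,\alpha/\Gamma\}$, where $\Gamma\in[1/2,1]$ measures the curvature of the cost function. We give a short proof of this theorem under the same assumptions. The online batches cut each offline batch into pieces. The processing cost of the offline batch pays for the two end pieces, and its waiting time pays for all the others. No amortization between batches is needed. We also show that, for every $\alpha>0$ and every $\Gamma\in[1/2,1)$, the bound is exact in the worst case over cost functions with that curvature.
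\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Laboratories pool specimens, dispatchers combine ride requests, and network receivers acknowledge several packets with one message. In each case, serving requests together is cheaper than serving them separately, but a batch grows only while its members are kept waiting. The server has to decide when to stop waiting without knowing what will arrive next.

\citet{BEV2023} model this decision with a monotone subadditive processing cost, a cost for waiting, and the requirement that arrivals be served in order. Their main result (their Theorem~2) is a constant competitive ratio for a balancing rule called \textsc{WaitTillAlpha} (\wta). The purpose of this paper is to give a simpler proof of that result.

\subsection*{The original argument}

The original proof, which is the only earlier one we know, proceeds along the online schedule. It integrates the excess of the online queue length over the optimal one between consecutive online processing times. Each online batch is split into a part that the optimum has already served and a leftover. The cost of the leftover is carried forward to the next interval in which the optimum acts, and these carried terms form a potential that telescopes.

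\subsection*{The argument given here}

We proceed along the offline schedule instead. Both schedules partition the arrival sequence into intervals, so an offline batch consists of at most two end pieces of online batches, with whole online batches between them. The end pieces are disjoint subsets of the offline batch, so their cost is controlled by its processing cost. The online batches between them wait at least as long offline as online, so their cost is controlled by its waiting time. Adding over the offline batches proves the theorem.

\subsection{Other related work}

When every nonempty batch has the same cost, the problem is TCP acknowledgment, and \wta\ with $\alpha=1$ is the $2$-competitive greedy algorithm of \citet{DGS2001}. Their analysis observes that, between two greedy acknowledgments, the optimum either acknowledges or incurs at least as much delay as greedy; see also the account in \citet[Sec.~1.2]{BPU2026}. Our treatment of the interior batches is this observation. \citet{BV2022} studied the rule with $\alpha=1$ for costs that depend on the batch size.

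From \citet{BEV2023} we take the model, the algorithm, the parameter $\Gamma$, and the identity between the waiting and processing costs of \wta. Their proof also applies $\Gamma$ to two disjoint sets of samples. What is new here is the accounting, and we use none of their lemmas.

Bounding each block of an optimal partition separately is a familiar technique. A recent example with subadditive costs is in \citet[Sec.~4.2]{LRLT2026}, which builds on \citet{LRL2026}. Those papers obtain the optimal deterministic ratio $2$ when a batch is charged only for its longest wait. That objective differs from the sum of waiting times considered here.

\subsection{Contributions}

Both results concern schedules that serve arrivals in order, with a monotone subadditive processing cost.
\begin{itemize}
\item We prove the guarantee of \citet{BEV2023}, for every $\alpha>0$ and with the same constant, from one inequality about a single offline batch (Theorem~\ref{thm:main} and Lemma~\ref{lem:batch}).
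\item We show that, for $\Gamma<1$, no smaller guarantee for \wta\ can be stated in terms of $\alpha$ and $\Gamma$ alone (Theorem~\ref{thm:tight}). This is a complement and plays no part in the proof of Theorem~\ref{thm:main}.
\end{itemize}

\subsection{Organization}

Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:analysis} describes the algorithm and contains the whole proof of the guarantee. Sec.~\ref{sec:lower} constructs the matching instances, and Sec.~\ref{sec:conclusion} concludes.

\section{Model}
\label{sec:model}

Samples $1,\ldots,n$ arrive at times $0\le a_1\le\cdots\le a_n$, and each has a feature from a finite set $\mathcal{F}$. A schedule \alg\ partitions the samples into nonempty batches and processes these at distinct times. Sample $i$ is processed at time $d_i^{\alg}\ge a_i$.

The cost of processing a batch is a function $f\ge0$ of its multiset of features. Unions of multisets add multiplicities. For a set $\cB$ of samples, $f(\cB)$ denotes the cost of its multiset of features. The following two assumptions are those of \citet{BEV2023}.

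\begin{assumption}
\label{assm:f}
We have $f(\emptyset)=0$, and $f(\cX)\le f(\cX\cup\cY)\le f(\cX)+f(\cY)$ for all finite multisets $\cX,\cY$ of features.
\end{assumption}

\begin{assumption}
\label{assm:order}
Every schedule, online or offline, respects the arrival order: $a_i\le a_k$ implies $d_i^{\alg}\le d_k^{\alg}$.
\end{assumption}

The waiting cost, processing cost, and total cost of a schedule are\footnote{\citet{BEV2023} divide all three by $n$, which does not affect ratios.}
\begin{align*}
W^{\alg}=\sum_{i=1}^n\bigl(d_i^{\alg}-a_i\bigr),\qquad
F^{\alg}=\sum_{\text{batches }\cB\text{ of }\alg}f(\cB),\qquad
J^{\alg}=W^{\alg}+F^{\alg}.
\end{align*}
Let \opt\ be a schedule of minimum total cost, chosen with knowledge of all arrivals. An online algorithm sees each sample only when it arrives. It is \emph{$\rho$-competitive} if $J^{\alg}\le\rho J^{\opt}$ on every instance.

We exclude the trivial case $f\equiv0$ and define the curvature
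\begin{align*}
\Gamma=\inf_{\cX,\cY:\ f(\cX)+f(\cY)>0}\ \frac{f(\cX\cup\cY)}{f(\cX)+f(\cY)}.
\end{align*}
Assumption~\ref{assm:f} gives $\frac12\le\Gamma\le1$. By this definition and monotonicity, any two disjoint subsets $\cX,\cY$ of a set $\cO$ of samples satisfy
\begin{align}
f(\cX)+f(\cY)\le\frac{1}{\Gamma}f(\cO).
\label{eq:two}
\end{align}

\section{Competitive Analysis of the Online Algorithm}
\label{sec:analysis}

Fix $\alpha>0$. Alg.~\ref{alg:wta} is the rule of \citet{BEV2023}, with the accumulated waiting time written as a sum over the queue.

\begin{algorithm}[h!]
\caption{\textsc{WaitTillAlpha} (\wta)}
\label{alg:wta}
\begin{algorithmic}[1]
\State At time $t$, let $\cP$ be the set of unprocessed samples with $a_i\le t$.
\If{$\cP\neq\emptyset$ and $\sum_{i\in\cP}(t-a_i)=\alpha f(\cP)$}
\State Process $\cP$ as one batch.
\EndIf
\end{algorithmic}
\end{algorithm}

The waiting time of a nonempty queue starts at zero and grows continuously at rate at least $1$, while the threshold changes only at arrivals and cannot decrease there. Hence every sample is eventually processed. Let $\cB_1,\ldots,\cB_m$ be the batches of \wta, processed at times $s_1<\cdots<s_m$, and put $s_0=-\infty$. The rule says that
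\begin{align}
\cB_j=\{i:s_{j-1}<a_i\le s_j\}
\qquad\text{and}\qquad
\sum_{i\in\cB_j}(s_j-a_i)=\alpha f(\cB_j).
\label{eq:rule}
\end{align}

\begin{theorem}[\citealp{BEV2023}]
\label{thm:main}
Under Assumptions~\ref{assm:f} and~\ref{assm:order}, for every $\alpha>0$ and every instance,
\begin{align*}
J^{\wta}\le\left(1+\frac1\alpha\right)\max\left\{1,\frac{\alpha}{\Gamma}\right\}J^{\opt}.
\end{align*}
\end{theorem}

Substituting values of $\alpha$ and using $\Gamma\in[\frac12,1]$ gives the choices recommended in that paper.

\begin{corollary}
Under the same assumptions, \wta\ is $3$-competitive for $\alpha=\frac12$, $\frac{2}{\Gamma}$-competitive for $\alpha=1$, and $(1+\frac1\Gamma)$-competitive for $\alpha=\Gamma$.
\end{corollary}

The theorem rests on the following lemma, which bounds the cost of the pieces into which \wta\ cuts one offline batch.

\begin{lemma}
\label{lem:batch}
If \opt\ processes the batch $\cO$ at time $t$, then
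\begin{align*}
\sum_{j=1}^m f(\cB_j\cap\cO)\le\frac1\Gamma f(\cO)+\frac1\alpha\sum_{i\in\cO}(t-a_i).
\end{align*}
\end{lemma}

We first deduce the theorem and then prove the lemma in Sec.~\ref{sec:lemma}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The batches $\cO$ of \opt\ partition each $\cB_j$. Subadditivity and Lemma~\ref{lem:batch} therefore give
\begin{align*}
F^{\wta}=\sum_{j}f(\cB_j)
\le\sum_{\cO}\sum_{j}f(\cB_j\cap\cO)
\le\frac{F^{\opt}}{\Gamma}+\frac{W^{\opt}}{\alpha}
\le\max\left\{\frac1\Gamma,\frac1\alpha\right\}J^{\opt}.
\end{align*}
By \eqref{eq:rule}, $J^{\wta}=(1+\alpha)F^{\wta}$. Multiplying the display by $1+\alpha$ proves the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:batch}}
\label{sec:lemma}

Let $\cB_p$ and $\cB_q$ be the first and last online batches that meet $\cO$. The terms with $j\in\{p,q\}$ total at most $f(\cO)/\Gamma$ by \eqref{eq:two}, where we take $\cY=\emptyset$ if $p=q$.

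Now let $p<j<q$. The samples of $\cB_j$ arrive between two samples of $\cO$, so $\cB_j\subseteq\cO$ by Assumption~\ref{assm:order}. Also $s_j<t$, because $\cO$ contains a sample of $\cB_q$, which arrives after $s_j$. By \eqref{eq:rule},
\begin{align*}
f(\cB_j\cap\cO)=f(\cB_j)=\frac1\alpha\sum_{i\in\cB_j}(s_j-a_i)\le\frac1\alpha\sum_{i\in\cB_j}(t-a_i).
\end{align*}
These batches are disjoint subsets of $\cO$, so their terms total at most $\frac1\alpha\sum_{i\in\cO}(t-a_i)$. All remaining terms are $f(\emptyset)=0$.\hfill$\square$

\begin{remark}
The leftover that the original proof carries from one interval to a later one lies in a single offline batch, as its first piece. When the pieces are grouped by offline batch, it is charged there directly. This is why no potential appears.
\end{remark}

\section{A Matching Lower Bound for the Algorithm}
\label{sec:lower}

The proof above charges interior pieces at rate $1/\alpha$ and end pieces at rate $1/\Gamma$. Each charge suggests an instance on which it is asymptotically exact. As in the lower bounds of \citet{DGS2001} and \citet{BEV2023}, we release new samples just after the online algorithm has emptied its queue. Bursts of geometrically growing size are also a standard device for problems with delay.

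\begin{theorem}
\label{thm:tight}
Fix $\alpha>0$ and $\gamma\in[\frac12,1)$. Under Assumption~\ref{assm:order}, the supremum of $J^{\wta}/J^{\opt}$ over all finite feature sets, all $f$ satisfying Assumption~\ref{assm:f} with $\Gamma=\gamma$, and all instances with $J^{\opt}>0$ equals
\begin{align*}
\left(1+\frac1\alpha\right)\max\left\{1,\frac\alpha\gamma\right\}
=\max\left\{\frac{1+\alpha}{\alpha},\frac{1+\alpha}{\gamma}\right\}.
\end{align*}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives the upper bound. For the lower bound, write $\gamma=2^{\theta-1}$ with $\theta\in[0,1)$, and take an integer $N\ge2$. A feature consists of a color, red or blue, and a weight in $\{1,N^{-1},\ldots,N^{-N}\}$. Let $r(\cX)$ and $b(\cX)$ be the total red and blue weights in $\cX$, and set
\begin{align*}
f(\cX)=r(\cX)^\theta+b(\cX)^\theta,
\end{align*}
with $0^\theta=0$. This function satisfies Assumption~\ref{assm:f}. Concavity gives $x^\theta+y^\theta\le2^{1-\theta}(x+y)^\theta$, with equality when $x=y$, so $\Gamma=\gamma$.

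\emph{Interior pieces.} For $j=1,\ldots,N$, let burst $j$ consist of $N^j$ simultaneous red samples of weight $N^{-j}$. Burst $j+1$ arrives $(\alpha+1/N)N^{-j}$ time units after burst $j$. Each burst has processing cost $1$, so \wta\ processes burst $j$ after $\alpha N^{-j}$ time units, before the next one arrives. Thus $J^{\wta}=(1+\alpha)N$.

Compare this with processing everything when the last burst arrives. The processing cost is $N^\theta$, and the total waiting time of burst $j$ is at most
\begin{align*}
N^j\sum_{k\ge j}\left(\alpha+\frac1N\right)N^{-k}=\frac{\alpha N+1}{N-1}.
\end{align*}
Hence $J^{\opt}\le(\alpha+o(1))N$ as $N\to\infty$, and the supremum is at least $(1+\alpha)/\alpha$.

\emph{End pieces.} Put $t_j=2\alpha j/N$. Round $j=1,\ldots,N$ begins at $t_j$ with $N$ samples of weight $1/N$, red for odd $j$ and blue for even $j$. One sample of weight $1$ and the opposite color follows at $t_j+\alpha/(2N)$. By then the light samples have waited only $\alpha/2$ in total, so \wta\ still holds them. Its threshold rises from $\alpha$ to $2\alpha$ and is reached strictly before $t_{j+1}$. Each round therefore forms one batch of cost $2$, and $J^{\wta}=2(1+\alpha)N$.

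Compare this with emptying the queue at $t_1,\ldots,t_{N+1}$. Every batch then has a single color and weight at most $2$. Only the $N$ heavy samples wait, each for less than $2\alpha/N$. Hence $J^{\opt}\le(N+1)2^\theta+2\alpha$. Letting $N\to\infty$ shows that the supremum is at least $(1+\alpha)2^{1-\theta}=(1+\alpha)/\gamma$.
\end{proof}

Theorem~\ref{thm:tight} is a worst case over cost functions, and a particular $f$ may admit a better ratio. For example, a constant batch cost with $\alpha=1$ gives ratio $2$ \citep{DGS2001}, whereas Theorem~\ref{thm:main} gives $4$. The restriction $\gamma<1$ is also needed. If $\Gamma=1$, then $f$ is additive, \opt\ never waits, and $J^{\wta}=(1+\alpha)J^{\opt}$, which is below the general bound when $\alpha<1$.

\section{Conclusions and Future Research Directions}
\label{sec:conclusion}

For in-order batching with a monotone subadditive cost, the guarantee for \wta\ follows from cutting each offline batch at the online boundaries and paying separately for its ends and its interior.

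\citet{BEV2023} ask whether a finer analysis of \wta\ could narrow the gap between their upper bound $1+1/\Gamma$ and their lower bound $1/\Gamma$ for deterministic online algorithms. Theorem~\ref{thm:tight} rules this out for guarantees that depend only on $\alpha$ and $\Gamma$, when $\Gamma<1$. We have not determined the best ratio achievable by other online algorithms, or the exact ratio of \wta\ for costs that depend only on the batch size.

\begin{thebibliography}{9}

\bibitem[Bhimaraju et~al.(2023)]{BEV2023}
Bhimaraju, A., Etesami, S.R., Varshney, L.R., 2023.
Dynamic batching of online arrivals to leverage economies of scale.
arXiv:2309.16911.

\bibitem[Bhimaraju and Varshney(2022)]{BV2022}
Bhimaraju, A., Varshney, L.R., 2022.
Scheduling group tests over time.
In: Proceedings of the IEEE International Symposium on Information Theory.

\bibitem[Bhore et~al.(2026)]{BPU2026}
Bhore, S., Paw{\l}owski, M., Umboh, S.W., 2026.
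Online TCP acknowledgment under general delays.
In: APPROX/RANDOM 2026, LIPIcs 392, 26:1--26:24. arXiv:2604.13428.

\bibitem[Dooly et~al.(2001)]{DGS2001}
Dooly, D.R., Goldman, S.A., Scott, S.D., 2001.
On-line analysis of the TCP acknowledgment delay problem.
Journal of the ACM 48, 243--273.

\bibitem[Lu et~al.(2026a)]{LRL2026}
Lu, T., Ren, R., Liu, S., 2026a.
Online covering with maximum delay under subadditive service costs.
arXiv:2609.32675.

\bibitem[Lu et~al.(2026b)]{LRLT2026}
Lu, T., Ren, R., Liu, S., Tang, K., 2026b.
Online multi-level aggregation and subadditive batching with maximum delay.
arXiv:2608.06796.

\end{thebibliography}

\end{document}
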